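# The exact price of facets and arms in partition identification using multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partition identification one samples $K$ distributions, or arms, to decide which of two given sets contains their mean vector $\mu$, with error probability at most $\delta$. Juneja and Krishnasamy study the change of measure lower bound, about $T^*(\mu)L$ samples with $L=\log(1/\delta)$, and match it as $\delta\to0$ with the problem held fixed. We determine how far this bound can be raised while remaining valid for every algorithm at the given $\mu$. When $\mu$ lies in a polytope with $m$ facets and $T^*(\mu)$ is large, the largest possible sample complexity is
$$(1+o(1))\;T^*(\mu)\,\min\Big\{\big(\sqrt L+\sqrt{\log m}\big)^2,\ \frac{L\log(K/L)}{\sqrt{2\pi e}}\Big\}$$
as $L\to\infty$ and $K/L\to\infty$, uniformly in $m$. Thus the union bound over facets is exactly optimal up to a sharp transition, even for an algorithm designed with knowledge of $\mu$. The formula is the same for all single parameter exponential families, and also when the complementary set may be any union of $m$ convex sets.

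## 1 Introduction

Consider $K$ arms whose mean vector lies in one of two known disjoint sets $\mathcal A_1$ and $\mathcal A_2$. An algorithm, possibly randomized, pulls arms one at a time, stops after $\tau$ pulls, and names a set. This is the partition identification ($\mathcal{PI}$) problem of Juneja and Krishnasamy (2018).

**Definition 1.** An algorithm is *$\delta$-PAC* if, at every $\nu\in\mathcal A_1\cup\mathcal A_2$, it names the wrong set with probability at most $\delta$, and it stops almost surely unless $\nu$ is in the closure of the wrong set. Let $N^*(\mu,\delta)$ be the infimum of $\mathbb E_\mu\tau$ over $\delta$-PAC algorithms.

So $N^*(\mu,\delta)$ is the best lower bound at $\mu$ that holds for all algorithms. The transportation inequality (Kaufmann et al. 2016, Garivier and Kaufmann 2016) gives
$$N^*(\mu,\delta)\ge T^*(\mu)\log\frac1{2.4\delta},\tag{1}$$
where $T^*(\mu)$ is given by a max-min problem. Juneja and Krishnasamy analyze that problem for threshold crossing, half-spaces, convex sets and polytopes, and they suggest unions of convex sets for further study. We ask how much larger than the right side of (1) the left side can be. Write $L=\log(1/\delta)$. For $L$ and $K/L$ large, the answer is as follows.

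- **Few facets.** There are polytopes with at most $m$ facets for which $N^*\approx T^*(\sqrt L+\sqrt{\log m})^2$. For example, with $1/\delta$ facets, (1) can be too small by a factor of 4 and no more. The bound (1) is asymptotically tight on all polytopes with $m$ facets if and only if $\log m=o(L)$.
- **Many facets.** Once $\log m$ reaches $L\log(K/L)/\sqrt{2\pi e}$, the worst ratio $N^*/T^*$ stays at that value. No partition of any shape is worse.
- **Unions of convex sets.** Replacing the $m$ half-spaces outside the polytope by $m$ arbitrary convex sets does not change the worst case.

The closest earlier work is Chen et al. (2017). For combinatorial problems with $m$ feasible sets, they show that every algorithm needs $\Omega(T^*(L+\log m))$ samples at *some* instance, which depends on the algorithm. They also solve each of those instances with a tailored algorithm that uses $T^*\operatorname{poly}(\log K,L)$ samples. For this they give an $\tilde O(K)$-sample test of $\nu=0$ against $\|\nu\|_2\ge1$. Their lower bound measures the cost of not knowing the instance, and does not bound $N^*$. The same is true of the best arm bounds that average over relabelings of the arms (Simchowitz et al. 2017, Aronow et al. 2026). Our instance is fixed before the algorithm is chosen, and our upper and lower bounds have the same leading constant.

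Several ideas that we use are classical. Sparse product priors come from signal detection (Ingster 1997; see Castro 2014 for adaptive sampling at a known sparsity). Replacing a mixture by a random sample from it is soft covering (Wyner 1975, Han and Verdú 1993). The expression $(\sqrt L+\sqrt{\log m})^2$ is familiar from orthogonal signals observed without adaptivity (Gallager 1968). Spending equal effort on all scales is Levin's work investment strategy (see Goldreich 2014). Our stopping boundary is an instance of the method of images (Daniels 1982, Lerche 1986).

Section 2 fixes notation and states the main theorem. Section 3 gives the lower bound and Section 4 the matching algorithm. Proofs are in the appendices.

## 2 Preliminaries and the basic extremal problem

Arm $i$ belongs to a non-degenerate single parameter exponential family (SPEF), parametrized by its mean in an open interval $\mathcal U_i$. The family may differ between arms. Let $KL_i(\mu_i|\nu_i)$ be its Kullback–Leibler divergence, let $\mathcal U=\prod_i\mathcal U_i$, and let $\mathcal P_K$ be the probability simplex. Throughout, $\mathcal A_1,\mathcal A_2\subset\mathcal U$ and $\mu\in\mathcal A_1$. Then
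$$\frac1{T^*(\mu)}=\max_{w\in\mathcal P_K}\ \inf_{\nu\in\mathcal A_2}\ \sum_i w_i\,KL_i(\mu_i|\nu_i).$$
We do not assume that $KL_i$ is convex in its second argument. Gaussian arms always have unit variance.

Fix the families and $\mu$, and consider
$$\lim_{T\to\infty}\ \sup\Big\{\frac{N^*(\mu,\delta)}{T^*(\mu)}:\ T\le T^*(\mu)<\infty\Big\},$$
where the supremum is over a class of partitions.

- We call this $\Gamma_{\rm poly}(K,m,\delta)$ when $\mathcal A_1$ is the intersection of $\mathcal U$ with at most $m$ open half-spaces and $\mathcal A_2=\mathcal U\setminus\mathcal A_1$.
- We call it $\Gamma_{\rm cvx}(K,m,\delta)$ when $\mathcal A_2$ is a union of at most $m$ convex sets.

For $m=\infty$, the first class contains all polytopes and the second all partitions.

The limit in $T$ removes a rounding effect. At the center of a huge cube, with Gaussian arms, $T^*$ is nearly zero although nearly every arm must be pulled once.

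Set
$$\ell=\log m,\qquad H=\log\frac KL,\qquad c_*=\frac1{\sqrt{2\pi e}},\qquad G=G(K,m,\delta)=\min\big\{(\sqrt L+\sqrt\ell)^2,\ c_*LH\big\}.$$

**Theorem 1.** *For every $\eta>0$ there is a constant $C$, depending only on $\eta$, such that if $L\ge C$ and $K\ge CL$, then for all $1\le m\le\infty$,*
$$(1-\eta)\,G\ \le\ \Gamma_{\rm poly}(K,m,\delta)\ \le\ \Gamma_{\rm cvx}(K,m,\delta)\ \le\ (1+\eta)\,G.$$

The theorem allows $K$ and $m$ to grow with a small $\delta$ held fixed. It does not give the exact constant when $L$ or $K/L$ stays bounded. We first treat Gaussian arms, and pass to general SPEFs in Appendix C.

## 3 Lower bound when $\mathcal A_1$ is a polytope

A *test* is a sampling procedure that makes a bounded number of pulls and then accepts or rejects.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose that $L\ge C$, $K\ge CL$ and $\eta L\le\ell<\infty$. Then there are $k\le K$ and vectors $z^1,\dots,z^m\in\mathbb R^K$, supported on the first $k$ coordinates and satisfying $\|z^j\|_2^2\ge(1-\eta)k$, such that the following holds for every integer $n\ge1$.*

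*If a test on Gaussian arms makes at most $2(1-\eta)Gn$ pulls, and accepts with probability at most $\delta$ under each mean vector $z^j/\sqrt n$, then it accepts with probability at most $\eta$ under the mean vector $0$.*

To obtain the polytope, put $h^j=z^j/\sqrt n$ and
$$\mathcal A_1=\{\nu:\ \langle\nu,h^j\rangle<\|h^j\|_2^2\ \text{ for all }j\le m\}.\tag{2}$$
Each $h^j$ lies in $\mathcal A_2$. Uniform weights on the first $k$ arms give $T^*(0)\le 2n/(1-\eta)$. Hence every $\delta$-PAC algorithm satisfies
$$\mathbb P_0\big(\tau\le(1-\eta)^2\,G\,T^*(0)\big)\le\eta+\delta .$$
The lower bound therefore holds with high probability as well as in the mean.

The construction must defeat algorithms that concentrate on a few arms. To draw $z^j$, we pick a scale $\theta$ log-uniformly from a wide range and set a random fraction $\theta^{-2}$ of the coordinates to $\pm\theta$. All scales have about the same Euclidean norm, so one allocation serves them all in the max-min problem. An actual algorithm must rule out a whole mixture at each scale. That requires sampling arms about $n/\theta^2$ times, and samples taken at other depths help little. The costs of the scales add up to $c_*LH\,T^*$.

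With a smaller budget, the algorithm can only succeed by using the fact that there are just $m$ alternatives. Given the data, their log-likelihood ratios have Gaussian large deviations, and this produces the other term of $G$.

## 4 An asymptotically optimal algorithm

An *$(\alpha,\beta)$-test of $\mu$ against $E$* accepts with probability at most $\alpha$ at every point of $E$, and rejects with probability at most $\beta$ at $\mu$. Its *cost* is its mean number of pulls at $\mu$. Such a test yields an algorithm that is correct everywhere and fast at $\mu$.

**Lemma 1.** *If $\beta<1/2$ and there is a $(\delta/3,\beta)$-test of $\mu$ against $\mathcal A_2$ with cost $c$, then $N^*(\mu,\delta)\le c/(1-2\beta)$.*

Now let the arms be Gaussian with $\mu=0$. Suppose that $w\in\mathcal P_K$ and $T>0$ satisfy
$$\tfrac12\sum_i w_ih_i^2\ge1/T\qquad\text{for all }h\in E.\tag{3}$$
When $E$ has few convex pieces, we sample in the proportions $w$ and use one linear statistic for each piece. Otherwise we give each arm its own stopping rule. Let $\varphi_t$ be the $N(0,t)$ density.

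**Lemma 2.** *Let $X$ be a Brownian motion with drift $h$, and let $\lambda,\kappa>0$. Define*
$$\sigma(\lambda,\kappa)=\inf\{t>\lambda:\ e^{\kappa\lambda}\varphi_{t-\lambda}(X_t)\ge\varphi_t(X_t)\}.$$
*Then*
$$\mathbb P_h(\sigma<\infty)\le e^{-\lambda(h^2/2-\kappa)}\ \text{ for all }h,\qquad \mathbb E_0\sigma\le\lambda\Big(2+c_*\log\Big(1+\frac1{2\kappa\lambda}\Big)\Big).$$

Fix $\alpha,\beta,\gamma\in(0,1)$, and put $L'=\log(1/\alpha)/(1-\gamma)$.

**Sampling rule:** For each arm with $w_i>0$, join the partial sums of its samples by independent Brownian bridges. Observe the resulting Brownian motion until time $\sigma(w_iTL',\gamma/T)$.

**Stopping rule:** Accept when all these arms have stopped. Reject if this has not happened within a fixed number of pulls, chosen so large that rejection has probability at most $\beta$ at $0$.

**Theorem 3.** *Under (3), this is an $(\alpha,\beta)$-test of $0$ against $E$ with cost at most $TG_2+K$. If $E$ is a union of $m$ convex sets, there is also such a test with cost at most $TG_1+K$. Here*
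$$G_1=\Big(\sqrt{\log\tfrac1\alpha}+\sqrt{\log\tfrac m\beta}\Big)^2,\qquad G_2=L'\Big(2+c_*\log\Big(1+\frac K{2\gamma L'}\Big)\Big).$$

With $\alpha=\delta/4$, $\beta=1/L$ and $\gamma=1/H$, we have, uniformly in $m$,
$$\min(G_1,G_2)=(1+o(1))\,G\qquad\text{as }L,H\to\infty.\tag{4}$$
So for Gaussian arms $N^*\le(1+o(1))(T^*G+K)$, whatever the size of $T^*$.

**Remark 1.** Threshold crossing shows none of this loss, although it has $K$ facets. Suppose that the arms are Gaussian and all $\mu_i$ are below the threshold $u$. Observe each interpolated arm until the log-likelihood ratio of $\mu_i$ against $u$ reaches $\log(3/\delta)$. An arm with mean above $u$ gets there with probability at most $\delta/3$. Since $T^*=\sum_i1/KL_i(\mu_i|u)$ (Juneja and Krishnasamy 2018, Theorem 1), truncation and Lemma 1 give $N^*\le T^*\log(3/\delta)+K$.

## Appendix A. Lower bound analysis

We prove a deterministic inequality, then two estimates on the likelihood ratio of a mixture, and then Theorem 2.

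### A.1 The source of the constant

**Lemma 3.** *There is a constant $a>0$ such that for all $t>0$ and $x\ge0$,*
$$\int_0^\infty\big(\theta x-\sinh(\theta x)e^{-\theta^2t/2}\big)_+\frac{d\theta}{\theta^3}\le\frac t{4c_*}+a(x^2-t).$$

*Proof.* By scaling we may take $t=1$. Call the integral $J_+(x)$, and let $J(x)$ be the same integral without the positive part. Put $c_k=1/(2^kk!)$. Expanding $\sinh$ gives
$$J(x)=\sqrt{\frac\pi2}\sum_{k\ge0}\frac{c_k\,x^{2k+1}}{1-4k^2}=\sqrt{\frac\pi2}\Big(x-\frac{x^3}6-\frac{x^5}{120}-\cdots\Big).$$
We have $\frac2{1-4k^2}=\frac1{2k+1}-\frac1{2k-1}$ and $c_k-c_{k+1}=(2k+1)c_{k+1}$. So the sum at $x=1$ equals $\frac12\sum_kc_k=\sqrt e/2$, and $J(1)=1/(4c_*)$.

Each term of the series is concave as a function of $x^2$. Therefore
$$J(x)\le P(x):=J(1)+a(x^2-1),\qquad a=J'(1)/2.$$
For $x\le\sqrt3$, the inequality $\sinh y\le ye^{y^2/6}$ shows that $J_+(x)=J(x)$, which settles this range.

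For $x\ge\sqrt3$, note that $J_+(x)/x$ is nonincreasing, because $\sinh(y)/y$ increases. Hence
$$J_+(x)\le xJ(\sqrt3)/\sqrt3\le\tfrac x2\sqrt{\pi/2}.$$
The series gives $0.22<a/\sqrt{\pi/2}<0.23$ and $J(1)/\sqrt{\pi/2}>0.82$. So $P(x)/\sqrt{\pi/2}\ge0.59+0.22x^2\ge x/2$. ∎

### A.2 The mixture

It suffices to show that the conclusion of Theorem 2 eventually holds along every sequence of admissible parameters with
$$L\to\infty,\qquad H\to\infty,\qquad \ell/L\to\rho\in[\eta,\infty].$$
All estimates below are uniform in $n$ and in the test. "With high probability" means with $\mathbb P_0$-probability tending to one.

Let $k=\min\{K,\lceil Le^{\ell/\sqrt L}\rceil\}$. If $k<K$, then $L\log(k/L)\ge\ell\sqrt L$, whereas $(\sqrt L+\sqrt\ell)^2=O(\ell)$. So replacing $K$ by $k$ eventually leaves $G$ unchanged, and $H$ still tends to infinity. The remaining arms have mean zero under every hypothesis and only supply randomization. We may thus assume
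$$k=K,\qquad \log K=o(\ell).\tag{5}$$

Put $u=(1-\eta)G$ and $B=2u$. Eventually $u\ge(1-\eta)L$, and $u=O(\ell)$. When the test ends, let $nt_i$ be the number of pulls of arm $i$ and $\sqrt n\,x_i$ the sum of its samples. Then $\sum_it_i\le B$. The likelihood ratio of $z/\sqrt n$ against $0$ is
$$\Lambda(z)=\exp\sum_i\big(z_ix_i-z_i^2t_i/2\big).$$

Set
$$\theta_0=H,\qquad\theta_1=\sqrt{K/(LH)},\qquad W=\log(\theta_1/\theta_0)\sim H/2,\qquad R=\tfrac18\log H.$$
We may assume $R\ge1$. Averages over scales are written $\langle f\rangle=W^{-1}\int_{\theta_0}^{\theta_1}f(\theta)\,d\theta/\theta$, and fractions of scales refer to this measure.

Under the law $\pi_\theta$, the coordinates of $z$ are independent. Each equals $\theta$ or $-\theta$ with probability $p/2$ each, and is $0$ otherwise, where $p=\theta^{-2}$. Let $\Pi=\langle\pi_\theta\rangle$.

Define $\tilde\Lambda(z)=\Lambda(z)\mathbf 1\{\max_i|z_ix_i|\le R\}$. For $s>0$, let
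$$\psi_\theta(s)=\log\int\tilde\Lambda^s\,d\pi_\theta=\sum_i\log\Big(1-p+p\cosh(s\theta x_i)\,e^{-s\theta^2t_i/2}\,\mathbf 1\{\theta|x_i|\le R\}\Big).\tag{6}$$

**Lemma 4.** *With high probability, $\langle-\psi_\theta(1)\rangle\le(1+o(1))\,u/(c_*H)$.*

*Proof.* Write $q=\cosh(\theta x)e^{-\theta^2t/2}$ and $r=x^2+t$. Let
$$f_\theta(t,x)=-\log\big(1-p+pq\,\mathbf 1\{\theta|x|\le R\}\big),\qquad F=\int_{\theta_0}^{\theta_1}\frac{f_\theta}p\,\frac{d\theta}{\theta^3}.$$
Then $W\langle-\psi_\theta(1)\rangle=\sum_iF(t_i,x_i)$.

*A pointwise bound.* Split $1-q=g_\theta+d_\theta$, where
$$g_\theta=1-\theta|x|-e^{-\theta|x|-\theta^2t/2},\qquad d_\theta=\theta|x|-\sinh(\theta|x|)e^{-\theta^2t/2}.$$
If $\theta|x|\le R$, then $|q-1|\le e^R\min(1,\theta^2r)$. Since $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$,
$$f_\theta/p\le g_\theta+(d_\theta)_++\theta_0^{-2}e^{2R}\min(1,\theta^2r)^2.$$
If $\theta|x|>R$, then $f_\theta/p\le2\le g_\theta+3\theta|x|$. We also have
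$$\int_0^\infty\min(1,\theta^2r)^2\,\frac{d\theta}{\theta^3}=r,\qquad\int_{R/|x|}^\infty\theta|x|\,\frac{d\theta}{\theta^3}=\frac{x^2}R.\tag{7}$$
Let $\Phi=\int_{\theta_0}^{\theta_1}g_\theta\,\theta^{-3}d\theta$ and $\epsilon=\theta_0^{-2}e^{2R}+3/R=o(1)$. Lemma 3 yields
$$F(t,x)\le\Phi(t,x)+(a+\epsilon)(x^2-t)+\Big(\frac1{4c_*}+2\epsilon\Big)t.\tag{8}$$
Both sides vanish at $(0,0)$, so (8) also covers arms that are never pulled.

*The first two terms of (8) contribute little.* As a function of $t$ and $y=|x|$, $g_\theta$ satisfies $\partial_tg_\theta+\frac12\partial_y^2g_\theta=0$ and $-\theta\le\partial_yg_\theta\le0$. By the Itô–Tanaka formula, $g_\theta$ is a supermartingale along driftless Brownian motion, since the local time term is nonpositive. The same is then true of $\Phi$. Moreover, $\Phi$ is Lipschitz in $x$ with constant $1/\theta_0\le1$.

Let $(t_i',x_i')$ be defined like $(t_i,x_i)$, ignoring all pulls of arm $i$ after its $n$-th. Follow these quantities as the test runs under $\mathbb P_0$.

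- The sum $\sum_i\Phi(t_i',x_i')$ is a supermartingale that starts at zero. Each pull has conditional variance at most $1/n$, so its martingale part has variance at most $B$.
- The sum $\sum_i(x_i'^2-t_i')$ is a martingale. A counted pull of arm $i$ has conditional variance $4x_i'^2/n+2/n^2$, and each arm has at most $n$ counted pulls. By Doob's inequality, the running maximum of $x_i'^2$ has mean at most $4\mathbb E_0t_i$. The total variance is thus at most $18B$.

By Chebyshev's inequality, both sums end below $B^{3/4}$ with high probability.

Finally, $|F|\le e^R\theta_0^{-2}=o(1)$ everywhere, and at most $B$ arms have $t_i>1$. Applying (8) at $(t_i',x_i')$, we get, with high probability,
$$\sum_iF(t_i,x_i)\le\sum_iF(t_i',x_i')+o(B)\le(1+o(1))\frac B{4c_*}.$$
Divide by $W\sim H/2$. ∎

**Lemma 5.** *Let $U=\delta m^{1-\eta/2}$. With high probability,*
$$\int\min(\Lambda,U)\,d\Pi\ge\tfrac\eta4\,\delta^{1-\eta^2/4}.$$

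*Proof.* We first show that $\psi_\theta$ is nearly quadratic. Let $r_i=x_i^2+t_i$ and $0<s\le2$. If $\theta^2r_i\le1$, the $i$-th term of (6) equals $(s^2x_i^2-st_i)/2+O(\theta^2r_i^2)$. Otherwise its absolute value is at most $e^{2R}\theta^{-2}$. Put
$$v_\theta=\frac12\sum_{i:\,\theta^2r_i\le1}t_i\ \le u,\qquad D_\theta=e^{2R}\sum_i\min(\theta^2r_i^2,\theta^{-2}).$$
Using the expansion at $s=1$ to eliminate the sum of the $x_i^2$, we obtain
$$\psi_\theta(s)=s(s-1)v_\theta+s^2\psi_\theta(1)+O(D_\theta),\qquad0<s\le2.\tag{9}$$

Wald's identity gives $\mathbb E_0\sum_ir_i\le2B$. So $\mathbb E_0\langle D_\theta\rangle=O(uH^{-3/4})$ by (7). Also $\mathbb E_0\psi_\theta(1)_+\le\mathbb E_0e^{\psi_\theta(1)}\le1$. Hence, with high probability, the bound of Lemma 4 holds together with
$$\langle D_\theta\rangle\le uH^{-1/2},\qquad\langle\psi_\theta(1)_+\rangle\le L^{1/4}.$$
Fix such an outcome. All but an $o(1)$ fraction of scales satisfy $D_\theta\le uH^{-1/4}$ and $\psi_\theta(1)\le\sqrt L$. Further,
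$$\langle\psi_\theta(1)_-\rangle\le(1+o(1))\frac u{c_*H}+L^{1/4}.\tag{10}$$
It suffices to find a fraction $\eta/4$ of scales for which
$$\int\min(\tilde\Lambda,U)\,d\pi_\theta\ge\delta^{1-\eta^2/4}.\tag{11}$$

*Case 1: $\rho=\infty$.* The right side of (10) is at most $(1-\eta+o(1))L$. By Markov's inequality, a fraction at least $\eta/2-o(1)$ of scales satisfy $\psi_\theta(1)\ge-(1-\eta/2)L$ in addition to the two bounds above. For these scales, (9) gives $\psi_\theta(s)=s(s-1)v_\theta+o(\ell)$.

Take $b=\eta/4$. Since $v_\theta\le u\le(1-\eta+o(1))\ell$,
$$\psi_\theta(1+b)-b\log U\le b\big[(1+b)(1-\eta)-(1-\eta/2)\big]\ell+o(\ell)\le-b^2\ell+o(\ell)\le-L.$$
Now $\min(y,U)\ge y-y^{1+b}U^{-b}$ for $y\ge0$. So the integral in (11) is at least $\delta^{1-\eta/2}-\delta$, and (11) follows.

*Case 2: $\rho<\infty$.* Here $u=O(L)$, so the right side of (10) is $o(L)$. By (9), all but an $o(1)$ fraction of scales satisfy
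$$\psi_\theta(s)=s(s-1)v_\theta+o(L)\quad\text{uniformly on }(0,2].$$
Fix such a scale and write $v=v_\theta$. Choose $s=\sqrt\ell/(\sqrt\ell+\sqrt L)$, which is bounded away from zero. Then
$$s^2u\le(1-\eta)\ell,\qquad(1-s)^2u\le(1-\eta)L.$$

Let $\pi'$ be the probability measure proportional to $\tilde\Lambda^s\pi_\theta$, and let $Y=\log\tilde\Lambda-(2s-1)v$. For a small fixed $b>0$,
$$\int e^{\pm bY}d\pi'=\exp\big(\psi_\theta(s\pm b)-\psi_\theta(s)\mp b(2s-1)v\big)=e^{b^2v+o(L)}.$$
So the set $S=\{|Y|\le2bu\}$ has $\pi'(S)\ge1-2e^{-b^2u+o(L)}\ge1/2$. Undoing the tilt gives
$$\pi_\theta(S)\ge\exp\big(-s^2v-2bu-o(L)\big).$$
On $S$ we have $\log\tilde\Lambda\ge(2s-1)v-2bu$. The logarithm of the integral in (11) is therefore at least
$$\min\{-(1-s)^2u,\ \log U-s^2u\}-4bu-o(L)\ \ge\ -L+\min\{\eta L,\ \eta\ell/2\}-4bu-o(L).$$
Since $\ell\ge\eta L$ and $u=O(L)$, a sufficiently small $b$ gives (11). ∎

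### A.3 Proof of Theorem 2

Let $\mathcal Z=\{z:\|z\|_2^2\ge(1-\eta)K\}$. At every scale $Kp\ge LH$. The binomial lower tail bound thus gives $\Pi(\mathcal Z^c)\le e^{-\eta^2LH/2}\le\delta^2$. As $\mathbb E_0\Lambda(z)=1$, Markov's inequality shows that, with high probability,
$$\int_{\mathcal Z^c}\Lambda\,d\Pi\le\delta.\tag{12}$$

We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al. 2005, Theorem 5.1). Let $P_m$ be the empirical measure of $m$ independent draws from $P$, and consider a class of sets of VC dimension at most $d$. With probability at least $1/2$, every set $S$ in the class satisfies
$$P(S)-P_m(S)\le2\sqrt{P(S)\,\varepsilon},\qquad\varepsilon=\frac{d\log(2m+1)+\log8}m.$$
In particular, $P_m(S)\ge P(S)/2-2\varepsilon$.

Apply this to $P=\Pi(\cdot\mid\mathcal Z)$ and to all half-spaces in the $2K$ variables $z_i,z_i^2$, so that $d=2K+1$. Fix a sample $z^1,\dots,z^m\in\mathcal Z$ for which the inequality holds. This choice depends neither on the test nor on $n$. By (5), eventually $2\varepsilon U\le\delta$.

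Whatever the data, each set $\{z:\Lambda(z)>y\}$ belongs to the class. Integrate over $0<y<U$, and use Lemma 5 and (12). With high probability,
$$\frac1m\sum_j\Lambda(z^j)\ge\frac12\int_{\mathcal Z}\min(\Lambda,U)\,d\Pi-\delta\ge\frac\eta{16}\,\delta^{1-\eta^2/4}.$$
Let $A$ be the event that the test accepts. By assumption,
$$\delta\ge\mathbb E_0\Big[\mathbf 1_A\,\frac1m\sum_j\Lambda(z^j)\Big]\ge\frac\eta{16}\,\delta^{1-\eta^2/4}\big(\mathbb P_0(A)-o(1)\big).$$
Hence $\mathbb P_0(A)\to0$. ∎

## Appendix B. Analysis of the algorithm

**Proof of Lemma 1.** Repeat the test on fresh samples, and name $\mathcal A_1$ as soon as acceptances outnumber rejections. At a point of $\mathcal A_2$, the gambler's ruin formula bounds the probability of this by $(\delta/3)/(1-\delta/3)\le\delta/2$. At $\mu$, the mean number of repetitions is at most $1/(1-2\beta)$.

To ensure termination at other points, give one pull to a $\delta/2$-PAC algorithm after every $n$ repetitions, and adopt its answer if it stops first. Such an algorithm exists: pull the arms in turn, form Chernoff confidence boxes with total failure probability $\delta/2$, and name a set when the box misses the other one.

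The combination is $\delta$-PAC. By Wald's identity, its mean number of pulls at $\mu$ is at most $(c+1/n)/(1-2\beta)$. Let $n\to\infty$. ∎

**Proof of Lemma 2.** For $t>\lambda$, put
$$Q(t,x)=e^{\kappa\lambda}\frac{\varphi_{t-\lambda}(x)}{\varphi_t(x)}=\sqrt{\frac t{t-\lambda}}\,\exp\Big(\kappa\lambda-\frac{\lambda x^2}{2t(t-\lambda)}\Big).$$
We claim that
$$\mathbb P_h(\sigma\le t\mid X_t=x)=\min\{1,Q(t,x)\}.\tag{13}$$
Only the case $Q(t,x)<1$ needs proof. Run time backwards from $(t,x)$. For every $h$, the conditional law of $X$ is the Brownian bridge to $(0,0)$. Compare it with the bridge to $(\lambda,0)$. On $[s,t]$ with $s>\lambda$, the likelihood ratio of the second bridge against the first is $Q(s,X_s)/Q(t,x)$.

Under the second bridge, the law of the iterated logarithm gives $Q(s,X_s)\to\infty$ as $s\downarrow\lambda$. So $Q(s,X_s)$ reaches 1 almost surely, and at that moment the likelihood ratio equals $1/Q(t,x)$. Under the first bridge it therefore reaches 1 with probability $Q(t,x)$. This proves (13).

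It follows that, for every $t>\lambda$,
$$\mathbb P_h(\sigma\le t)\le e^{\kappa\lambda}\int e^{hx-h^2t/2}\varphi_{t-\lambda}(x)\,dx=e^{\kappa\lambda-\lambda h^2/2}.$$

For the mean, let $Z$ be standard normal, so that $\mathbb E|Z^2-1|=4c_*$. By (13),
$$\mathbb P_0(\sigma>\lambda+s)\le\tfrac12\|\varphi_{\lambda+s}-\varphi_s\|_1\le\int_s^{\lambda+s}\frac{\mathbb E|Z^2-1|}{4y}\,dy=c_*\log\Big(1+\frac\lambda s\Big).$$
The integral of this bound over $0<s\le1/(2\kappa)$ is at most $c_*\lambda\big(1+\log(1+\frac1{2\kappa\lambda})\big)$.

Using $1-Q\le-\log Q$ in (13), we also have
$$\mathbb P_0(\sigma>\lambda+s)\le\frac\lambda{2s}\,\mathbb E(Z^2-2\kappa s)_+.$$
The integral of this over $s>1/(2\kappa)$ is at most $\frac\lambda4\mathbb E(Z^2-1)^2=\lambda/2$. Add $\lambda$ to the two integrals and use $c_*<1/2$. ∎

**Proof of Theorem 3.** The arms' stopping times are independent. By Lemma 2 and (3), the acceptance probability at $h\in E$ is at most
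$$\exp\Big(-TL'\sum_iw_i\Big(\frac{h_i^2}2-\frac\gamma T\Big)\Big)\le e^{-(1-\gamma)L'}=\alpha.$$
Observing an arm until time $\sigma$ takes at most $\sigma+1$ pulls. By Lemma 2 and Jensen's inequality, the cost is at most
$$K+TL'\sum_{i:\,w_i>0}w_i\Big(2+c_*\log\Big(1+\frac1{2\gamma L'w_i}\Big)\Big)\le K+TG_2.$$

Now let $E=E_1\cup\dots\cup E_m$ with each $E_j$ convex. Pull arm $i$ exactly $n_i=\lfloor w_iTG_1\rfloor+1$ times, and let $Y_i$ be $\sqrt{n_i}$ times its sample mean. By (3), the image of $E_j$ under $h\mapsto(\sqrt{n_i}h_i)_i$ is a convex set that misses the open ball of radius $\sqrt{2G_1}$ about the origin. So there is a unit vector $e_j$ with $\langle e_j,y\rangle\ge\sqrt{2G_1}$ on this image.

Accept if $\langle e_j,Y\rangle\le\sqrt{2\log(m/\beta)}$ for all $j$. By the Gaussian tail bound and a union bound, the rejection probability at $0$ is at most $\beta$. At a point of $E_j$, the $j$-th inequality holds with probability at most $\alpha$. ∎

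## Appendix C. Exponential families and the proof of Theorem 1

Let $s_i^2$ be the variance of arm $i$ at $\mu_i$. For a block length $b$, use the local coordinates
$$\zeta^b_i(\nu)=\sqrt b\,(\nu_i-\mu_i)/s_i.$$
Let $Y_i$ be the sum of a block of $b$ samples of arm $i$, standardized at $\mu_i$. Three standard facts hold when $b\to\infty$ and $\zeta_i^b(\nu)\to h_i\in\mathbb R$:

- $b\,KL_i(\mu_i|\nu_i)\to h_i^2/2$.
- Under $\nu_i$, $Y_i$ converges in law to $N(h_i,1)$.
- Under $\mu_i$, the block's log-likelihood ratio of $\nu_i$ against $\mu_i$ is $h_iY_i-h_i^2/2+o_P(1)$.

The inequality $\Gamma_{\rm poly}\le\Gamma_{\rm cvx}$ is immediate. We prove the other two.

**Lower bound.** Let $\eta$ be small. If $\ell<\eta L$, then $G\le(1+\sqrt\eta)^2L$, and (1) applied to a half-space suffices. If $m=\infty$, replace it by a large finite value with the same $G$. We may thus apply Theorem 2 with $2\delta$ in place of $\delta$.

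Fix $n$. Put $h^j=z^j/\sqrt n$ and $N=\lfloor2(1-\eta)G(K,m,2\delta)n\rfloor$. For large $b$, let $\mathcal A_1$ be the set of $\nu\in\mathcal U$ such that $\zeta^b(\nu)$ lies in the polytope (2). Define $\nu^j\in\mathcal A_2$ by $\zeta^b(\nu^j)=h^j$.

On $\mathcal A_2$, the first $k$ local coordinates have squared norm at least $(1-\eta)k/n$. Moving $\nu$ towards $\mu$ reduces every $KL_i$, so we may bound the divergences from below on the sphere with this squared radius. Uniform weights on these $k$ arms then give, as $b\to\infty$,
$$T^*(\mu)\le(1+o(1))\,\frac{2bn}{1-\eta}.$$
Also $T^*(\mu)\to\infty$, because $\nu^1\to\mu$.

For experiments with a finite parameter set and mutually absolutely continuous laws, convergence in law of the vector of likelihood ratios implies convergence in deficiency distance (Le Cam and Yang 2000, Chapter 2). So for each arm $i$ there is a Markov kernel with the following property. For every $h\in\{0,h_i^1,\dots,h_i^m\}$, it turns one $N(h,1)$ sample into a block of $b$ samples with local mean $h$, up to a total variation error $\varepsilon_b\to0$.

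Run any $\delta$-PAC algorithm on blocks simulated in this way. Accept if it names $\mathcal A_1$ within $b(N-K)$ pulls. This is a Gaussian test with at most $N$ pulls, and the simulation changes its acceptance probabilities by at most $N\varepsilon_b$. For large $b$, Theorem 2 therefore gives
$$\mathbb P_\mu\big(\tau\le b(N-K)\big)\le2\eta+\delta.$$
Letting $b\to\infty$ and then $n\to\infty$, we get
$$\Gamma_{\rm poly}(K,m,\delta)\ge(1-2\eta-\delta)(1-\eta)^2\,G(K,m,2\delta).$$
Since $G(K,m,2\delta)\sim G(K,m,\delta)$ uniformly in $m$, and $\eta$ is arbitrary, the lower bound follows.

**Upper bound.** Fix $K,m,\delta$, and choose $\alpha,\beta,\gamma$ as in (4). Take partitions, indexed by $r$, whose values $T^*_r$ tend to infinity and whose ratios $N^*/T_r^*$ tend to $\Gamma_{\rm cvx}$. Fix $T>0$ and $\epsilon\in(0,1)$, and set $b_r=\lceil T_r^*/T\rceil$.

Every sequence of subsets of $\mathbb R^K$ has a subsequence that converges in the Painlevé–Kuratowski sense, possibly to the empty set, and limits of convex sets are convex (Rockafellar and Wets 1998, Chapter 4). Pass to a subsequence along which the optimal weights converge to some $w$, and the sets $\zeta^{b_r}(\mathcal A_2^r)$ converge to some $E$. If $m<\infty$, arrange that each convex piece converges as well, so that $E$ is a union of at most $m$ convex sets. By the expansion of $KL_i$, (3) holds for $E$, $w$ and $T$.

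Theorem 3 gives a Gaussian $(\alpha,\beta)$-test of $0$ against $\sqrt{1-\epsilon}\,E$ with cost
$$c\le\frac{T\min(G_1,G_2)}{1-\epsilon}+K.$$
We use it on the actual arms in two steps.

1. Draw one block from each arm, and reject if some $|Y_i|>M$. Here $M$ is so large that the limiting probability of this event at $\mu$ is at most $\beta$.
2. Run the Gaussian test. Answer each request for arm $i$ with $\sqrt{1-\epsilon}\,Y_i+\sqrt\epsilon\,Z$, using a fresh block and an independent standard normal $Z$.

Consider any points $\nu^r\in\mathcal A_2^r$, and a subsequence along which $\zeta^{b_r}(\nu^r)\to h\in[-\infty,\infty]^K$.

If $h$ is finite, then $h\in E$. Convolution with a Gaussian turns convergence in law into convergence in total variation. So the answers in step 2 converge in total variation to $N(\sqrt{1-\epsilon}\,h_i,1)$. As the test makes boundedly many pulls, its limiting acceptance probability is at most $\alpha$.

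If some $h_i$ is infinite, we use the fact that an SPEF is stochastically increasing in its mean. Comparison with finite local means of arbitrarily large size shows that step 1 rejects with probability tending to one.

Thus, for large $r$, the acceptance probability is at most $\delta/3$ throughout $\mathcal A_2^r$. At $\mu$, the same total variation convergence shows that the rejection probability is at most $3\beta$ and the cost is at most $b_r(c+K+o(1))$. By Lemma 1,
$$\Gamma_{\rm cvx}(K,m,\delta)\le\frac{c+K}{T(1-6\beta)}.$$
Let $T\to\infty$ and $\epsilon\to0$, and apply (4). ∎
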